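# Global Minimisation of Identification, Filtering and LQG Costs Using Random Zeroth-Order Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that a Gaussian random search, guided only by inexact cost values, trains a linear recurrent network to global optimality in polynomial time. The network may be in feedback with an unknown, partially observed and unstable linear plant. The search either perturbs all weights slightly or redraws the weights of two randomly chosen neurons. It runs with two spare neurons and returns a network of the same order as the plant. For linear quadratic Gaussian (LQG) control, we obtain an $\epsilon$-optimal stabilising controller from polynomially many rollouts, without a model, a gradient or an initial stabilising controller. For system identification and Kalman filtering, we allow process noise, coloured inputs and closed-loop data, and need no quasar-convexity, pole separation, controllability or observability. We also prove that every local minimum of these costs is global.

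## 1 Introduction

We are concerned with problems of the form
$$\min_{\theta=(A,B,C)} f(\theta),\tag{1}$$
where $\theta$ collects the weights of a linear recurrent network $x_{t+1}=Ax_t+By_t$, $u_t=Cx_t$. The network is connected to an unknown linear stochastic plant, and $f$ is a steady-state quadratic cost. If $u_t$ is a forecast, (1) is system identification or Kalman filtering. If $u_t$ drives the plant, it is LQG control. In that case one cannot differentiate through the plant, and zeroth-order (ZO) methods are the natural choice.

Farzin et al. (2025) analyse the Gaussian ZO method of Nesterov & Spokoiny (2017) on quasar-convex functions, and Gbaguidi & Hermant (2026) study acceleration. The main application in Farzin et al. (2025) is system identification. They observe that random search can outperform gradient descent there, and they ask for ZO schemes adapted to recurrent training. Their guarantees apply to identification through the quasar-convexity result of Hardt et al. (2018). That result assumes white inputs and no process noise. It also restricts the characteristic polynomial, or else uses extra states and a condition on the roots. Problem (1) is not quasar-convex in general, because it has suboptimal stationary points.

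The obstacles are greatest in closed loop. Policy search converges globally when the state is observed (Fazel et al., 2018). For LQG, Tang et al. (2021) show that stationary points with a controllable and observable controller are optimal, while others need not be. Zheng et al. (2022) escape a class of these saddles by removing redundant controller states and reinserting them with random poles. Li et al. (2025) give a frequency-domain optimality condition and descend in an infinite-dimensional space. For filtering, Umenberger et al. (2022) prove global convergence with a penalty on the cross-covariance between filter and plant states, assuming an observable plant and a controllable optimal filter. Sattar et al. (2026) analyse two-layer autoregressive predictors, and Simpson & Diehl (2026) identify the Kalman gain of a known system.

One can avoid (1) by fitting a model (Mania et al., 2019) or by parametrising the controller through a window of past data (Simchowitz et al., 2020; Fallah et al., 2025). For direct search over $(A,B,C)$ in LQG, we know of no earlier polynomial bound for reaching the global optimum, even with exact gradients.

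**Contributions.**

*(i) Global convergence in polynomial time.* A random search that compares inexact costs reaches an $\epsilon$-optimal network of the plant's order in polynomially many iterations (Theorem 2). The cost is smoothed by adding noise to the hidden state and lightly penalising its activity.

*(ii) Identification and control from scratch.* The result applies to prediction-error identification (Corollary 1). It also applies to LQG control of unstable plants from finite rollouts (Corollary 2). In both cases the search starts from zero weights.

*(iii) Absence of spurious local minima.* If the network has at least as many states as the plant, every local minimum of the unsmoothed cost is global (Theorem 1).

Several ingredients have precedents. Using a spare unit to certify global optimality is familiar from matrix factorisation (Burer & Monteiro, 2003; Haeffele & Vidal, 2017), and Tadipatri et al. (2025) apply it to identification. Our redraw is related to the move of Zheng et al. (2022) and to the recycling of dormant neurons (Sokar et al., 2023). The link between state noise and balanced realisations goes back to Mullis & Roberts (1976). Bao et al. (2020) break rotational symmetry with unequal penalties. Lemma 3 expresses the convexity found by Youla et al. (1976), and Corollary 2 uses the discount annealing of Perdomo et al. (2021).

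**Outline:** Section 2 gives the problem and the algorithm. Section 3 states the main results, and Section 4 applies them. Section 5 concludes. Proofs are in Appendices A and B.

**Notation:** The symbol $\|\cdot\|$ is the Euclidean norm for vectors and for $\theta$, and the operator norm for matrices. We write $\|r\|_R^2=r^\top Rr$ and $\langle X,Y\rangle=\operatorname{tr}X^\top Y$. A matrix is *stable* if its spectral radius is below one. For transfer matrices, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the $H_2$ and $H_\infty$ norms. With $\Lambda$ as in Assumption 1, $a\lesssim b$ means $a\le\Lambda^cb$ for an absolute constant $c$. Exponents written $O(1)$ are also absolute.

## 2 Problems of Interest And Framework

We describe the plant by its innovations form
$$s_{t+1}=Fs_t+Gu_t+Le_t,\qquad y_t=Hs_t+e_t,\qquad r_t=u_t-Ks_t.\tag{2}$$
Here $s_t\in\mathbb R^n$, $u_t\in\mathbb R^{m_u}$, $y_t\in\mathbb R^{m_y}$, and the $e_t\sim\mathcal N(0,V)$ are independent. The cost is $c_*+E\|r_t\|_R^2$, where $c_*$ is the optimal cost and $R,V\succ0$. Section 4 brings the standard problems into this form, with $s_t$ the Kalman estimate of the state and $K$ the optimal gain. None of these quantities is known to the algorithm. Set $F_K=F+GK$ and $F_L=F-LH$.

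**Assumption 1.** A number $\Lambda\ge3$ bounds $n+2$, $m_u$, $m_y$ and the norms of $F,G,H,K,L,R^{\pm1},V^{\pm1}$. Moreover,
$$\|F_K^k\|,\ \|F_L^k\|\le\Lambda(1-1/\Lambda)^k\qquad\text{for all }k\ge0.$$

The decay condition concerns only the optimal closed loop. The matrix $F$ may be unstable.

The cost is infinite on an open set of weights, so its Gaussian average over the weights is infinite everywhere. We put the Gaussian noise in the hidden state instead. For $\lambda\ge0$, a network with $N$ neurons evolves as
$$x_{t+1}=Ax_t+By_t+\sqrt\lambda\,\eta_t,\qquad u_t=Cx_t,\tag{3}$$
with independent $\eta_t\sim\mathcal N(0,I_N)$. Unless stated otherwise, $N=n+2$. The joint state $\zeta_t=(s_t,x_t)$ has transition matrix
$$\mathcal A=\begin{bmatrix}F&GC\\BH&A\end{bmatrix}.$$

**Definition 1 (State-smoothed cost).** Let $D=\operatorname{diag}(1,2,\dots,N)$. If $\mathcal A$ is stable, define
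$$f_\lambda(\theta)=E\big[\|r_t\|_R^2+\lambda\,x_t^\top Dx_t\big],$$
with the expectation taken in steady state. Otherwise set $f_\lambda(\theta)=\infty$.

Thus $f_0$ is the suboptimality in (1), and $0\le f_0\le f_\lambda$. The noise and the penalty both live inside the network, so evaluating $c_*+f_\lambda$ requires no extra access to the plant.

**Assumption 2 (Inexact ZO oracle).** A query at $\theta$ returns a number $\hat f(\theta)$. If $f_\lambda(\theta)\le2\Lambda$, then $|\hat f(\theta)-c_*-f_\lambda(\theta)|\le\nu$. Otherwise $\hat f(\theta)\ge c_*+2\Lambda-\nu$. The errors may be adversarial.

The weights *attached* to neuron $i$ are row $i$ of $A$ and $B$, and column $i$ of $A$ and $C$. For a pair $\mathcal I$ of neurons, $\theta^{\mathcal I}$ denotes $\theta$ with all weights attached to $\mathcal I$ set to zero. In effect it is a network with $n$ neurons.

> **Algorithm 1** Random search with redraws
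>
> **Input:** $\theta_0$, $T\in\mathbb N$, and $h,\mu,\nu>0$.
>
> For $k=0,\dots,T-1$, toss a fair coin.
>
> 1. On heads, set $\theta'=\theta_k+hU$, where $U$ is standard Gaussian.
> 2. On tails, choose a pair $\mathcal I$ uniformly, and record $\theta_k^{\mathcal I}$ and $\hat f(\theta_k^{\mathcal I})$. Form $\theta'$ from $\theta_k$ by independently redrawing the weights attached to $\mathcal I$. The four weights $A_{ij}$ with $i,j\in\mathcal I$ are drawn from $\mathcal N(0,1)$, and the others from $\mathcal N(0,\mu^2)$.
> 3. Set $\theta_{k+1}=\theta'$ if $\hat f(\theta')<\hat f(\theta_k)-2\nu$. Otherwise set $\theta_{k+1}=\theta_k$.
>
> **Return** the recorded network with the smallest recorded value.

**Remark 1.** Small perturbations alone can get stuck. Suppose that $y_t$ is scalar white noise of unit variance and the cost is $E(u_t-y_{t-2})^2$. Then $f_0(0)=1$ and
$$f_\lambda(\theta)=f_\lambda(0)+\lambda\|C\|^2+\lambda\|D^{1/2}B\|^2+\lambda^2\|D^{1/2}A\|_F^2+O(\|\theta\|^3).$$
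The origin is a stationary point of $f_0$ with zero Hessian. For every $\lambda>0$ it is a strict local minimum of $f_\lambda$.

## 3 Convergence Properties of Algorithm 1

We first show that a nearly stationary point of $f_\lambda$ has two almost disconnected neurons. We then show that redrawing them improves any such point that is not nearly optimal. Assumption 1 is in force throughout.

### 3.1 Stationary Points

Let $\iota_s,\iota_x$ embed the two blocks of $\zeta$, and put $\mathcal B=\iota_sL+\iota_xB$. Define
$$\mathcal W=\mathcal BV\mathcal B^\top+\lambda\iota_x\iota_x^\top,\qquad \mathcal Q=[-K\ \ C]^\top R\,[-K\ \ C]+\lambda\iota_xD\iota_x^\top.$$
For stable $\mathcal A$, let $\Sigma$ and $P$ solve
$$\Sigma=\mathcal A\Sigma\mathcal A^\top+\mathcal W,\qquad P=\mathcal A^\top P\mathcal A+\mathcal Q.$$
Then $\Sigma=E\zeta_t\zeta_t^\top$ and $f_\lambda=\operatorname{tr}\mathcal Q\Sigma=\operatorname{tr}P\mathcal W$. Subscripts $s$ and $x$ denote blocks.

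**Lemma 1.** *Let $0<\lambda\le1/\Lambda$ and $f_\lambda(\theta)\le2\Lambda$. Then*
$$\|\Sigma_{ss}\|+\|P_{ss}\|\lesssim1,\qquad\sum_{k\ge0}\|\mathcal A^k\|^2\lesssim\frac{1+\operatorname{tr}\Sigma}{\lambda}.\tag{4}$$
*There is an absolute $c_0\ge1$ such that $\|\theta\|,\|\Sigma\|,\|P\|\le\lambda^{-c_0}$. On the ball of radius $\lambda^{c_0}$ about $\theta$, the function $f_\lambda$ is smooth, and its gradient and Hessian have norm at most $\lambda^{-c_0}$.*

Near a stationary point, the bounds on $\Sigma$ and $P$ become independent of $\lambda$.

**Lemma 2.** *There is an absolute $c_1\ge1$ with the following property. Let $0<\lambda\le1/\Lambda$, $f_\lambda(\theta)\le2\Lambda$ and $g=\|\nabla f_\lambda(\theta)\|\le\lambda^{c_1}$. Then $\|\Sigma\|,\|P\|,\|B\|,\|C\|\lesssim1$, and some pair $\mathcal I$ satisfies*
$$\|\theta-\theta^{\mathcal I}\|\le\lambda^{-c_1}\sqrt g.$$

The distinct entries of $D$ force the unused directions to be coordinate axes. This is why the algorithm can find them by guessing.

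To measure what a new neuron could gain, write $P\zeta_t=(\psi_t,p_t)$ and define
$$q_t=Rr_t+G^\top\psi_{t+1},\qquad\pi_t=(p_{t+1},q_t),\qquad w_t=(x_t,y_t),\qquad\Gamma_k=E[\pi_tw_{t-k}^\top].$$
The vector $w_t$ is what a neuron can read. The vector $\pi_t$ is the sensitivity of the cost to what it writes.

**Lemma 3.** *For any $\lambda\ge0$, any number of neurons and any $\theta$ with stable $\mathcal A$,*
$$E\|r_t\|_R^2-\tfrac12\langle\nabla_Cf_\lambda,C\rangle\lesssim(1+\|B\|)(1+\|C\|)\sum_{k\ge1}k(1-1/\Lambda)^k\|\Gamma_k\|_F.$$

The weights in this sum decay at the rate of the optimal closed loop. Suboptimality is therefore visible at short lags, however slowly the current closed loop decays. Lemmas 1–3 are proved in Appendix A. A first consequence concerns the unsmoothed cost.

**Theorem 1.** *For any $N\ge n$, every local minimiser of $f_0$ on $\{\theta:\mathcal A\text{ is stable}\}$ satisfies $f_0(\theta)=0$.*

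The proof is in Appendix B. Theorem 1 gives no rate, since saddles may be flat as in Remark 1.

### 3.2 Global Convergence

**Lemma 4.** *There is an absolute $c_2\ge1$ with the following property. Let $\epsilon\in(0,1]$, $0<\lambda\le\epsilon^4\Lambda^{-c_2}$ and $\mu=\lambda^{7/8}$. Suppose that*
$$\theta=\theta^{\mathcal I},\qquad\epsilon/2\le f_\lambda(\theta)\le2\Lambda,\qquad\|\nabla f_\lambda(\theta)\|\le\lambda^{c_1}.$$
*Then, with probability at least $\lambda$, redrawing $\mathcal I$ gives $f_\lambda(\theta')\le f_\lambda(\theta)-\lambda^2$.*

The proof is in Appendix A. Up to powers of $\Lambda$, a successful redraw gains $\epsilon\mu^2$. It costs $\lambda^2$ to activate the pair, and feedback through the closed loop costs a further $\mu^4\lambda^{-3/2}$. Our choice of $\mu$ makes the gain exceed both costs.

**Theorem 2.** *There are absolute constants $a_1,\dots,a_4$ such that the following holds. For $\epsilon,\delta\in(0,1)$, set*
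$$\lambda=\epsilon^4\Lambda^{-a_1},\quad\mu=\lambda^{7/8},\quad h=\lambda^{a_2},\quad\nu=\lambda^{a_3},\quad T=\lceil\lambda^{-a_4}\log(2/\delta)\rceil.$$
*Let Assumptions 1 and 2 hold, and let $f_\lambda(\theta_0)\le\Lambda$. Then every iterate $\theta_k$ of Algorithm 1 is stabilising. With probability at least $1-\delta$, the output $\hat\theta$ is a stabilising network with at most $n$ connected neurons, and*
$$f_0(\hat\theta)\le f_\lambda(\hat\theta)\le\epsilon.$$
*The number of oracle calls is $(\Lambda/\epsilon)^{O(1)}\log(2/\delta)$.*

The proof is in Appendix B. Only inverse-polynomial oracle accuracy is needed, so the oracle can be implemented by sampling.

## 4 Examples

### 4.1 Learning Linear Dynamical Systems and Kalman Filters

Consider stationary data generated by
$$\xi_{t+1}=F\xi_t+\varepsilon_t^1,\qquad y_t=H\xi_t+\varepsilon_t^2,\qquad d_t=K\xi_t+\varepsilon_t^3,$$
where $\xi_t\in\mathbb R^n$ and $F$ has spectral radius $\rho<1$. The noise triples are centred, Gaussian and i.i.d. over time, with arbitrary joint covariance. The network predicts $d_t$ from the past of $y$, at cost $E\|d_t-u_t\|^2$.

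When $y$ is a white input and $d$ is the output, this is output-error identification. When $d=y$, it is the learning of a Kalman filter from observations alone. When $y$ stacks inputs and outputs, it is prediction-error identification, possibly with coloured inputs or feedback. In each case $n$ counts all states that generate the data.

**Corollary 1.** *Let $M\ge2$ bound the dimensions, $(1-\rho)^{-1}$, $E\|y_t\|^2$ and $E\|d_t\|^2$. Suppose that the spectral density of $y$ is at least $M^{-1}I$. Then Theorem 2 applies with $\Lambda=M^{O(1)}$ and $\theta_0=0$. With probability at least $1-\delta$, Algorithm 1 returns a stable predictor of order $n$ whose error is within $\epsilon$ of the Kalman filter's, after $(M/\epsilon)^{O(1)}\log(2/\delta)$ oracle calls.*

The poles may be repeated, and the Hankel singular values may be arbitrarily small.

### 4.2 Black-Box LQG Control

Consider the plant
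$$\xi_{t+1}=F\xi_t+Gu_t+\varepsilon_t^1,\qquad y_t=H\xi_t+\varepsilon_t^2,$$
with independent white Gaussian noises of covariances $W,V_0\succ0$. The stage cost is $\|\xi_t\|_Q^2+\|u_t\|_{R_0}^2$, where $Q,R_0\succ0$. Let $c_*$ be the optimal steady-state cost over strictly causal stabilising controllers. A *rollout* runs a chosen network (3) on the plant from rest for finitely many steps and reveals the stage costs.

**Corollary 2.** *Let $M\ge2$ bound the dimensions, $c_*$, and the norms of $F,G,H,Q^{\pm1},R_0^{\pm1},W^{\pm1},V_0^{\pm1}$. With probability at least $1-\delta$, successive runs of Algorithm 1 on discounted rollout costs, starting from $\theta=0$, return a stabilising controller of order $n$ with cost at most $c_*+\epsilon$. The total number of plant steps and arithmetic operations is $(M/(\epsilon\delta))^{O(1)}$.*

Both corollaries are proved in Appendix B, where the discount schedule is given.

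## 5 Conclusions And Future Research Directions

Random search on a state-smoothed cost solves linear identification, filtering and LQG control globally in polynomial time. Two facts replace quasar-convexity. Nearly stationary networks have spare neurons, and suboptimality is visible to a random pair of such neurons.

The exponents are large and we have not optimised them. We make no claim about practical performance. Trial networks may be destabilising, so the method needs a plant or simulator that can be reset. Natural next questions are whether the dependence on $\epsilon$ can be made logarithmic with exact costs, and whether a single trajectory suffices.

## A Proofs of Auxiliary Results and Background Material

### A.1 Background

**Lemma 5.** *Let $\mathcal A$ be a real square matrix with $\sum_{k\ge0}\|\mathcal A^k\|^2\le\beta$, and let $\mathcal R(z)=(zI-\mathcal A)^{-1}$.*

*(a) Every complex $\mathcal A'$ with $\|\mathcal A'-\mathcal A\|\le\frac14\beta^{-3/2}$ satisfies $\|\mathcal A'^k\|\le\sqrt\beta\,(1-\frac1{4\beta})^k$.*

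*(b) We have $\|\mathcal R\|_\infty\le2\beta$. If $P=\mathcal A^\top P\mathcal A+\mathcal C^\top\mathcal C$, then $\|\mathcal C\mathcal R\|_\infty^2\le4\beta\|P\|$.*

*Proof.* The matrix $X=\sum_k(\mathcal A^k)^\top\mathcal A^k$ satisfies $I\preceq X\preceq\beta I$ and $\mathcal A^\top X\mathcal A=X-I$. In the norm defined by $X$, the matrix $\mathcal A$ has norm at most $1-\frac1{2\beta}$, and $\mathcal A'-\mathcal A$ has norm at most $\frac1{4\beta}$. This gives (a).

For (b), let $|z|=1$ and $b=\mathcal R(z)a$, so that $\mathcal Ab=zb-a$. Then
$$\|\mathcal Cb\|^2=b^*Pb-(zb-a)^*P(zb-a)\le2\|P\|\|a\|\|b\|.$$
Apply this first with $\mathcal C=I$ and $P=X$, and then with the given $\mathcal C$. ∎

**Gradients.** Let $E_t$ denote conditioning on all noises before time $t$. Then $\zeta_t$ and $w_{t-1}$ are known under $E_t$, and $E_t\zeta_{t+1}=\mathcal A\zeta_t$. Differentiating the Lyapunov equations gives
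$$df_\lambda=\operatorname{tr}(\Sigma\,d\mathcal Q)+2\langle P\mathcal A\Sigma,d\mathcal A\rangle+\operatorname{tr}(P\,d\mathcal W).$$
In blocks, this reads
$$\nabla_Af_\lambda=2E[p_{t+1}x_t^\top],\qquad\nabla_Bf_\lambda=2E[p_{t+1}y_t^\top],\qquad\nabla_Cf_\lambda=2E[q_tx_t^\top].\tag{5}$$
Next, use the definition of $q_t$ in the two blocks of $P\zeta_t=\mathcal Q\zeta_t+\mathcal A^\top E_tP\zeta_{t+1}$. We obtain
$$p_t=\lambda Dx_t+E_t[C^\top q_t+A^\top p_{t+1}],\tag{6}$$
$$\psi_t=E_t[F_K^\top\psi_{t+1}-a_t],\qquad\text{where }a_t=K^\top q_t-H^\top B^\top p_{t+1}.\tag{7}$$

**Attaching neurons.** Fix a stabilising network, which we call the *core*. Let $\omega$ be its noise $(e,\eta)$, normalised to identity covariance. Let $o_t=(R^{1/2}r_t,\sqrt\lambda D^{1/2}x_t)$, so that its cost is $E\|o_t\|^2$. Suppose that a signal $v_t=(v_t^x,v_t^u)$ is added to $(x_{t+1},u_t)$. Then
$$o=T_0\omega+T_1v,\qquad w=T_2\omega+T_3v$$
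for stable transfer matrices $T_i$. Explicitly,
$$T_1v=\mathcal C\mathcal R\mathcal Gv+(R^{1/2}v^u,0),\qquad T_3=\mathcal H\mathcal R\mathcal G.$$
Here $\mathcal Gv=(Gv^u,v^x)$, $\mathcal H\zeta=(x,Hs)$, and $\mathcal C\zeta=(R^{1/2}(Cx-Ks),\sqrt\lambda D^{1/2}x)$, so $\mathcal C^\top\mathcal C=\mathcal Q$.

Attach further neurons $\chi$ through
$$\chi_{t+1}=S\chi_t+U_1w_t+\sqrt\lambda\,\eta'_t,\qquad v_t=U_2\chi_t,$$
with $S$ stable. Put $\Phi=(zI-S)^{-1}$ and $\Delta=U_2\Phi U_1$. If $\|\Delta\|_\infty\|T_3\|_\infty<1$, the enlarged closed loop is stable by the small-gain theorem, and
$$v=(I-\Delta T_3)^{-1}\big(\Delta T_2\omega+\sqrt\lambda\,U_2\Phi\eta'\big).\tag{8}$$
The part of $E\|o_t\|^2$ that is linear in $\Delta$ is $2Z$, where
$$Z=\langle T_0,T_1\Delta T_2\rangle_{H_2}=\sum_{k\ge1}\langle\Gamma_k,U_2S^{k-1}U_1\rangle\tag{9}$$
and the $\Gamma_k$ are those of the core.

To verify (9), use the unperturbed core signals and set $v_t=\sum_{k\ge1}U_2S^{k-1}U_1w_{t-k}$. By stationarity and $E_{t+1}\zeta_{t+1+j}=\mathcal A^j\zeta_{t+1}$,
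$$E\langle o_t,(T_1v)_t\rangle=E\langle Rr_t,v_t^u\rangle+\sum_{j\ge0}E\langle\mathcal C\mathcal A^j\zeta_{t+1},\mathcal C\mathcal A^j\mathcal Gv_t\rangle.$$
The sum equals $E\langle P\zeta_{t+1},\mathcal Gv_t\rangle$. The right-hand side is therefore $E\langle\pi_t,v_t\rangle$, which gives (9).

### A.2 Proofs of the Lemmas

*Proof of Lemma 1.* We have $s_{t+1}=F_Ks_t+Gr_t+Le_t$ and $E\|r_t\|^2\lesssim1$. Assumption 1 and Minkowski's inequality give $\operatorname{tr}\Sigma_{ss}\lesssim1$.

The identity $\mathcal A\iota_s=\iota_sF_L+\mathcal BH$ yields
$$\mathcal A^k\iota_s=\iota_sF_L^k+\sum_{j<k}\mathcal A^{k-1-j}\mathcal BHF_L^j.\tag{10}$$
Also $\|\mathcal Q^{1/2}\iota_s\|\lesssim1$, and
$$\sum_k\|\mathcal Q^{1/2}\mathcal A^k\mathcal B\|_F^2=\operatorname{tr}\mathcal B^\top P\mathcal B\le\Lambda f_\lambda\lesssim1.$$
Multiply (10) by $\mathcal Q^{1/2}$ and apply Young's convolution inequality. This gives $\operatorname{tr}P_{ss}\lesssim1$.

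From $\Sigma=\sum_k\mathcal A^k\mathcal W(\mathcal A^k)^\top$ we get
$$\sum_k\|\mathcal A^k\mathcal B\|_F^2\le\Lambda\operatorname{tr}\Sigma,\qquad\sum_k\|\mathcal A^k\iota_x\|_F^2\le\lambda^{-1}\operatorname{tr}\Sigma.$$
A second application of (10) and Young's inequality completes the proof of (4).

Since $\lambda\operatorname{tr}\Sigma_{xx}\le f_\lambda$, we have $\operatorname{tr}\Sigma\lesssim\lambda^{-1}$, and so $\sum_k\|\mathcal A^k\|^2\lesssim\lambda^{-2}$. Moreover, $\Sigma\succeq\mathcal W$ gives $\operatorname{tr}BVB^\top\le\operatorname{tr}\Sigma$ and $\lambda\operatorname{tr}C^\top RC\le f_\lambda$. Hence $\theta$, $\mathcal Q$, $\mathcal W$, $\Sigma$ and $P$ all have norm at most $\lambda^{-O(1)}$.

By Lemma 5(a), the series $\sum_k\operatorname{tr}(\mathcal Q\mathcal A^k\mathcal W(\mathcal A^k)^\top)$ converges uniformly on a complex ball of radius $\lambda^{O(1)}$ about $\theta$. Its sum is holomorphic and bounded by $\lambda^{-O(1)}$. Cauchy's estimates give the derivative bounds on a smaller ball. ∎

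*Proof of Lemma 2.* In this proof, $O(g)$ denotes a quantity of norm at most $\lambda^{-O(1)}g$. We take $c_1$ large enough that all such terms have norm at most one.

We compute $(P\Sigma)_{xx}=E[p_tx_t^\top]$ in two ways. Substituting (3) into $E[p_{t+1}x_{t+1}^\top]$ and using (5) gives
$$P_{xs}\Sigma_{sx}+P_{xx}\Sigma_{xx}=\lambda P_{xx}+O(g).\tag{11}$$
Substituting (6) instead gives
$$P_{xs}\Sigma_{sx}+P_{xx}\Sigma_{xx}=\lambda D\Sigma_{xx}+O(g).\tag{12}$$
Thus $P_{xx}=D\Sigma_{xx}+O(g)$. Both $P_{xx}$ and $\Sigma_{xx}$ are symmetric, so $(i-j)(\Sigma_{xx})_{ij}=O(g)$. Writing $\sigma_i=(\Sigma_{xx})_{ii}$, we conclude that
$$\Sigma_{xx}=\operatorname{diag}(\sigma_i)+O(g),\qquad P_{xx}=\operatorname{diag}(i\sigma_i)+O(g).\tag{13}$$

Since $P$ and $\Sigma$ are positive semidefinite, (4) and (13) give
$$|(P_{xs}\Sigma_{sx})_{ii}|\le\big((P_{xx})_{ii}\|P_{ss}\|\,\sigma_i\|\Sigma_{ss}\|\big)^{1/2}\lesssim\sigma_i+1.$$
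The $i$th diagonal entry of (12) now implies $\sigma_i^2\lesssim\sigma_i+1$, so $\sigma_i\lesssim1$. Hence $\|\Sigma\|,\|P\|\lesssim1$. The bounds on $B$ and $C$ follow from $\Sigma\succeq\mathcal W$ and $P\succeq\mathcal Q$.

As $P_{xx}\succeq\lambda I$, equation (11) gives
$$\operatorname{diag}(\sigma_i-\lambda)=-P_{xx}^{-1}P_{xs}\Sigma_{sx}+O(g).$$
The first term on the right has rank at most $n=N-2$. The two smallest singular values of the left-hand side are therefore $O(g)$. So there are two indices $i$ with $\sigma_i-\lambda=O(g)$. By (13), these also satisfy $(P_{xx})_{ii}-\lambda i=O(g)$.

Let $A_{i\cdot}$ denote a row and $A_{\cdot i}$ a column. Keeping only the contributions of the independent noises $\eta_{t-1}$ and $e_t$, we have
$$\sigma_i-\lambda=E(A_{i\cdot}x_t+B_{i\cdot}y_t)^2\ge\lambda\|A_{i\cdot}\|^2+\Lambda^{-1}\|B_{i\cdot}\|^2.$$
Likewise, $P=\mathcal Q+\mathcal A^\top P\mathcal A$ and $P\succeq\lambda\iota_x\iota_x^\top$ give
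$$(P_{xx})_{ii}-\lambda i\ge\Lambda^{-1}\|C_{\cdot i}\|^2+\lambda\|A_{\cdot i}\|^2.$$
The weights attached to these two neurons thus have squared norm $O(g)$. ∎

*Proof of Lemma 3.* Iterating (7) gives $\psi_t=-\sum_{j\ge0}(F_K^\top)^jE_ta_{t+j}$. Hence
$$Rr_t=q_t+\sum_{j\ge0}G^\top(F_K^\top)^jE_{t+1}a_{t+1+j}.$$
Next, $s_{t+1}=F_Ls_t+b_t$ with $b_t=GCx_t+Ly_t$. Hence
$$r_t=Cx_t-\sum_{l\ge0}KF_L^lb_{t-1-l}.$$
Take the inner product of the first identity with $r_t$ and average. The conditional expectations drop out, because $r_t$ is known under $E_{t+1}$. Substituting the second identity gives
$$E\|r_t\|_R^2=E\Big\langle q_t+\sum_{j\ge0}G^\top(F_K^\top)^ja_{t+1+j},\ Cx_t-\sum_{l\ge0}KF_L^lb_{t-1-l}\Big\rangle.$$

Here $a_t$ is linear in $\pi_t$, and $b_t$ is linear in $w_t$. The only term of lag zero is $E\langle q_t,Cx_t\rangle=\frac12\langle\nabla_Cf_\lambda,C\rangle$. For each $k\ge1$ there are $k+1$ terms of lag $k$. By Assumption 1, each has absolute value
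$$\lesssim(1+\|B\|)(1+\|C\|)(1-1/\Lambda)^k\|\Gamma_k\|_F.\qquad∎$$

*Proof of Lemma 4.* The implicit constants below do not depend on $c_2$, which we choose last. Let the core consist of the $n$ neurons outside $\mathcal I$, with their entries of $D$.

At $\theta$, the neurons in $\mathcal I$ carry independent white noise and affect nothing else. So $\mathcal A$, $\Sigma$ and $P$ split into a core block and a block for $\mathcal I$. For $k\ge1$, the matrix $\Gamma_k$ is that of the core, padded with zeros.

*Step 1: bounds on the core.* Lemma 2 gives $\|\Sigma\|,\|P\|,\|B\|,\|C\|\lesssim1$, and therefore $\|\Gamma_k\|_F\lesssim1$ for all $k$. By (4), $\sum_k\|\mathcal A^k\|^2\lesssim\lambda^{-1}$. Using Lemma 5(b) for the last two bounds, we obtain
$$\|T_0\|_2,\ \|T_1\|_2,\ \|T_2\|_2\lesssim1,\qquad\|T_1\|_\infty\lesssim\lambda^{-1/2},\qquad\|T_3\|_\infty\lesssim\lambda^{-1}.\tag{14}$$

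*Step 2: a good pole.* Both $\lambda Ex_t^\top Dx_t$ and $|\langle\nabla_Cf_\lambda,C\rangle|$ are $\lesssim\lambda$. For large $c_2$, Lemma 3 therefore gives
$$\sum_{k\ge1}k(1-1/\Lambda)^k\|\Gamma_k\|_F\gtrsim\epsilon.$$
Let $\rho_0=1-\frac1{2\Lambda}$ and $\Gamma(z)=\sum_{k\ge1}\Gamma_kz^{k-1}$. Cauchy's estimate gives
$$\|\Gamma_k\|_F\le\rho_0^{1-k}\max_{|z|=\rho_0}\|\Gamma(z)\|_F.$$
Since $(1-1/\Lambda)/\rho_0\le\rho_0$, some $z_0$ with $|z_0|=\rho_0$ has $\|\Gamma(z_0)\|_F\gtrsim\epsilon$.

Let $S_0$ be the real $2\times2$ scaled rotation with eigenvalues $z_0,\bar z_0$, and define
$$\gamma(S)=\Big\|\sum_{k\ge1}\Gamma_k\otimes S^{k-1}\Big\|_F.$$
As $S_0$ is normal, $\gamma(S_0)\gtrsim\epsilon$. On the ball $\|S\|\le1-\frac1{4\Lambda}$, the function $\gamma$ has Lipschitz constant $\lesssim1$. Hence, on a ball of radius $\gtrsim\epsilon$ about $S_0$, we have both $\gamma(S)\gtrsim\epsilon$ and $\|S\|\le1-\frac1{4\Lambda}$. The redrawn block $S$ lands in this ball with probability $\gtrsim\epsilon^4$. Condition on such an $S$. Then $\|\Phi\|_\infty\le4\Lambda$.

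*Step 3: good couplings.* The variable $Z$ in (9) is a bilinear form in the independent Gaussian matrices $U_1,U_2$. It is symmetric, and $EZ^2=\mu^4\gamma(S)^2$. A singular value decomposition writes it as $\sum_i\kappa_ig_ig_i'$ with independent standard normal $g_i,g_i'$. This gives $EZ^4\le9(EZ^2)^2$. By symmetry and the Paley–Zygmund inequality,
$$\Pr\big(Z\le-\tfrac12\mu^2\gamma(S)\big)\ge\tfrac1{32}.$$
By Markov's inequality, $\|U_1\|_F^2+\|U_2\|_F^2$ exceeds $64$ times its mean with probability at most $1/64$. With conditional probability at least $1/64$, therefore,
$$-Z\gtrsim\epsilon\lambda^{7/4},\qquad\|U_1\|,\|U_2\|\lesssim\lambda^{7/8}.\tag{15}$$

*Step 4: the remainder.* Assume (15). Then $\|\Delta\|_\infty\lesssim\lambda^{7/4}$, so $\|\Delta\|_\infty\|T_3\|_\infty\le\frac12$ for large $c_2$. The new closed loop is stable. By (8), its transfer matrix from $\omega$ to $o$ is
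$$T_0+T_1\Delta T_2+T_1(I-\Delta T_3)^{-1}\Delta T_3\Delta T_2.$$
By (14), the second term has $H_2$ norm $\lesssim\lambda^{5/4}$. The third has $H_2$ norm $\lesssim\lambda^{-1/2+7/4-1+7/4}=\lambda^2$. The squared norm of the sum is thus at most $\|T_0\|_2^2+2Z+\Lambda^{O(1)}\lambda^2$.

The independent noise $\eta'$ contributes $\lesssim\|T_1\|_2^2\,\lambda\mu^2\lesssim\lambda^2$ to $E\|o_t\|^2$.

It remains to bound the penalty on the redrawn pair. Equation (8) gives $(E\|v_t\|^2)^{1/2}\lesssim\lambda^{11/8}$, so $E\|w_t\|^2\lesssim1$ by (14). Hence $E\|\chi_t\|^2\lesssim\mu^2+\lambda\lesssim\lambda$, and the penalty is $\lesssim\lambda^2$.

Since $\|T_0\|_2^2\le f_\lambda(\theta)$, there is an absolute $c$ such that
$$f_\lambda(\theta')\le f_\lambda(\theta)-\Lambda^{-c}\epsilon\lambda^{7/4}+\Lambda^c\lambda^2$$
with probability at least $\Lambda^{-c}\epsilon^4$. The claim follows from $\lambda^{1/4}\le\epsilon\Lambda^{-c_2/4}$ when $c_2$ is large. ∎

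## B Proofs of the Theorems and Corollaries

*Proof of Theorem 1.* Let $\lambda=0$ and let $\theta$ be a local minimiser. By Lemma 3, any stabilising network with $\nabla_Cf_0=0$ and $\Gamma_k=0$ for all $k\ge1$ has $f_0=0$. We distinguish three cases.

*Case 1: $(C,A)$ is unobservable.* Changes of basis in $x$ preserve $f_0$ and local minimality. We may therefore write $\theta$ as a core, possibly with no neurons, and a nonempty attached block $(S,U_1,U_2)$ with $U_2=0$. Both the core closed loop and $S$ are stable.

While $U_2=0$, the cost equals that of the core, whatever the nearby values of $(S,U_1)$. These nearby points are also local minimisers, so the derivative in $U_2$ vanishes at each of them. By (9),
$$\sum_{k\ge1}\langle\Gamma_k,U_2S^{k-1}U_1\rangle=0$$
for all $U_2$ and all $(S,U_1)$ in an open set. This extends to all $U_1$ by linearity. It extends to all stable $S$ by analyticity, as the stable matrices form a connected set. Taking $S=aI$ with $|a|<1$ gives $\Gamma_k=0$ for every $k\ge1$. The core also has $\nabla_Cf_0=0$, so $f_0(\theta)=0$.

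*Case 2: $(A,B)$ is uncontrollable.* There is then an attached block with $U_1=0$. The same argument applies with $U_1$ and $U_2$ exchanged.

*Case 3: the network is controllable and observable.* Suppose that $b^\top x_t=0$ almost surely. Equation (3) and the independence of $e_t$ give $b^\top B=0$ and $b^\top Ax_t=0$. Iterating and using controllability gives $b=0$. Thus $\Sigma_{xx}\succ0$. Similarly, $P\iota_xb=0$ implies $Cb=0$ and $P\iota_xAb=0$, so $P_{xx}\succ0$.

By (3) and (5), $E[p_{t+1}x_{t+1}^\top]=0$. Hence $P_{xs}\Sigma_{sx}=-P_{xx}\Sigma_{xx}$ has rank $N$. It follows that $N=n$ and that $P_{xs}$ is invertible. Put
$$\tilde s_t=P_{xs}^{-1}p_t=s_t+P_{xs}^{-1}P_{xx}x_t.$$
The difference $\tilde s_{t+1}-F_L\tilde s_t$ is linear in $w_t$, while $\tilde s_{t+1}$ is uncorrelated with $w_t$ by (5). Therefore
$$\operatorname{Cov}(\tilde s_t)\preceq F_L\operatorname{Cov}(\tilde s_t)F_L^\top.$$
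Stability of $F_L$ forces $\tilde s_t=0$. So $p_t=0$, and $\zeta_t$ is a linear function of $x_t$. Then $E_tq_t$ is linear in $x_t$, and it is uncorrelated with $x_t$ by (5). Hence $E_tq_t=0$, and $\Gamma_k=0$ for all $k\ge1$. ∎

*Proof of Theorem 2.* Take $a_1=c_2$, and set
$$g_0=\lambda^{2c_0+4c_1+6},\qquad h=\lambda^{c_0+7}g_0,\qquad\nu=\lambda^3hg_0.$$
Suppose that $f_\lambda(\theta_k)\le\Lambda$. By Assumption 2, every accepted proposal lowers $f_\lambda$, and every proposal that lowers it by more than $4\nu$ is accepted. By induction, $f_\lambda(\theta_k)\le\Lambda$ for all $k$. In particular, all iterates are stabilising.

Call an iteration *useful* if it lowers $f_\lambda$ by more than $4\nu$, or records a network with $f_\lambda\le\epsilon/2$. We claim that, given the past, each iteration is useful with probability at least $\lambda^3$.

*Large gradient.* Suppose that $\|\nabla f_\lambda(\theta_k)\|\ge g_0$. The number of weights is $d\le3\Lambda^2\le\lambda^{-3}$. With probability at least $0.15-0.05$, a standard Gaussian $U$ satisfies both $\langle\nabla f_\lambda(\theta_k),U\rangle\le-g_0$ and $\|U\|^2\le20d$. Lemma 1 then gives
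$$f_\lambda(\theta_k)-f_\lambda(\theta_k+hU)\ge hg_0-10d\lambda^{-c_0}h^2\ge hg_0/2>4\nu.$$
The iteration is useful with probability at least $1/20\ge\lambda^3$.

*Small gradient.* Otherwise, Lemma 2 provides a pair $\mathcal I$ with $\|\theta_k-\theta_k^{\mathcal I}\|\le\lambda^{c_0+c_1+3}$. By Lemma 1,
$$|f_\lambda(\theta_k^{\mathcal I})-f_\lambda(\theta_k)|\le\lambda^3,\qquad\|\nabla f_\lambda(\theta_k^{\mathcal I})\|\le\lambda^{c_1}.$$
The algorithm tosses tails and selects this pair with probability at least $N^{-2}\ge\lambda^2$. If $f_\lambda(\theta_k^{\mathcal I})\le\epsilon/2$, the iteration is then useful. If not, Lemma 4 applies at $\theta_k^{\mathcal I}$. With further probability at least $\lambda$, the proposal lowers $f_\lambda$ by at least $\lambda^2-\lambda^3>4\nu$. This proves the claim.

Since $f_\lambda\ge0$, fewer than $b=\lfloor\Lambda/(4\nu)\rfloor+1$ iterations can lower it by more than $4\nu$. For large $a_4$, the run contains $b$ blocks of $\lceil\lambda^{-3}\log(b/\delta)\rceil$ iterations. With probability at least $1-\delta$, every block contains a useful iteration. Some recorded network then has $f_\lambda\le\epsilon/2$. By Assumption 2, the output satisfies $f_\lambda(\hat\theta)\le\epsilon/2+2\nu\le\epsilon$. ∎

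*Proof of Corollary 1.* Let $s_t=E[\xi_t\mid y_{t-1},y_{t-2},\dots]$ and $e_t=y_t-Hs_t$. Orthogonal projection gives (2) with $G=0$, and
$$E\|d_t-u_t\|^2=c_*+E\|u_t-Ks_t\|^2.$$
Thus $R=I$ and $F_K=F$. The lower bound on the spectral density gives $V\succeq M^{-1}I$, and $E\|y_t\|^2\le M$ gives $V\preceq MI$.

Restrict $s_t$ to the range of its covariance, which is invariant under $F$. This can only reduce the plant's order, and Lemma 2 uses only that the order is at most $N-2$. Choose coordinates with $\operatorname{Cov}(s_t)=I$. Then $FF^\top+LVL^\top=I$. Hence $\|F\|\le1$ and $\|L\|^2\le M$. The variance bounds give $\|H\|^2,\|K\|^2\le M$.

For $|z|=1$, the matrix $J=(I-zF)^{-1}$ satisfies
$$J+J^*-I=J^*(I-F^\top F)J\succeq0.$$
In a Schur basis, $J$ is triangular with diagonal entries of modulus at most $M$. Positive semidefiniteness then bounds every entry of $J$ by $2M$. So $\mathcal R=(zI-F)^{-1}$ has Frobenius norm at most $2nM$ on the unit circle. Parseval's identity and Lemma 5(a) give the required decay of $F^k$.

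The spectral density of $y$ is bounded above and below. Hence $s_t$ has a unique square-summable expansion in $y_{t-1},y_{t-2},\dots$. The recursion $s_{t+1}=F_Ls_t+Ly_t$ identifies its coefficients as $F_L^kL$, so $F_L^kL\to0$. The pair $(F,L)$ is controllable because $\operatorname{Cov}(s_t)=I$, and so is $(F_L,L)$. Therefore $F_L$ is stable.

With $\Theta=I+H\mathcal RL$, the spectral density of $y$ is $\Theta V\Theta^*$. Thus $\|\Theta^{-1}\|\le M$ on the unit circle. There,
$$(zI-F_L)^{-1}=\mathcal R-\mathcal RL\Theta^{-1}H\mathcal R$$
has norm $M^{O(1)}$. Parseval's identity and Lemma 5(a) give the decay of $F_L^k$.

Assumption 1 therefore holds with $\Lambda=M^{O(1)}$. Finally, $f_\lambda(0)\le M+\lambda^2\operatorname{tr}D\le M+1$, which we may take to be at most $\Lambda$. ∎

*Proof of Corollary 2.*

*Step 1: innovations form.* We use the following standard facts about LQG control (Kwakernaak & Sivan, 1972, Ch. 6). The stabilising Riccati solutions $\Pi,\Pi_f$ and the optimal gains $K,L$ satisfy
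$$\Pi=F_K^\top\Pi F_K+Q+K^\top R_0K,\qquad\Pi_f=F_L\Pi_fF_L^\top+W+LV_0L^\top.$$
The optimal cost satisfies $c_*\ge\max\{\operatorname{tr}\Pi W,\operatorname{tr}Q\Pi_f\}$. The Kalman predictor obeys (2) with $V=V_0+H\Pi_fH^\top$. By completion of squares, a stabilising network (3) has cost $c_*+E\|r_t\|_R^2$, where $R=R_0+G^\top\Pi G$.

It follows that $M^{-1}I\preceq\Pi\preceq M^2I$ and $\|K\|^2\le M^3$. Also $F_K^\top\Pi F_K\preceq(1-M^{-3})\Pi$. The dual bounds hold for $\Pi_f$, $L$ and $F_L$. Thus Assumption 1 holds with $\Lambda=M^{O(1)}$.

*Step 2: discounting.* For $\alpha\in(0,1]$, consider the damped plant $(\alpha F,\alpha G,\alpha H)$ with the same weights and noises. Under the network $(\alpha A,B,C)$, its closed-loop matrix is $\alpha\mathcal A$. Its total cost, including the activity penalty, is
$$J_\alpha(\theta)=\sum_{k\ge0}\tau_k,\qquad\tau_k=\alpha^{2k}\operatorname{tr}\big(\mathcal Q_0\mathcal A^k\mathcal W_0(\mathcal A^k)^\top\big),$$
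where
$$\mathcal Q_0=\operatorname{diag}(Q,\ C^\top R_0C+\lambda D),\qquad\mathcal W_0=\operatorname{diag}(W,\ BV_0B^\top+\lambda I).$$
This expression is nondecreasing in $\alpha$. Taking $\lambda=0$ shows that the damped plant has optimal cost $c_*^\alpha\le c_*\le M$. So a single $\Lambda=M^{O(1)}$ serves for all $\alpha$, and we take $\Lambda\ge2M^3+2$. By Step 1, $J_\alpha-c_*^\alpha$ is the function $f_\lambda$ of the damped plant.

Fix $\lambda$ as in Theorem 2. Since $\mathcal Q_0,\mathcal W_0\succeq\lambda I$, we have
$$\tau_k\ge\lambda^2\|(\alpha\mathcal A)^k\|^2,\qquad\tau_0\ge\lambda\max\{\|\mathcal Q_0\|,\|\mathcal W_0\|\}.$$
Put $\beta=3\Lambda\lambda^{-2}$. Suppose that $\sum_{k<\ell}\tau_k\le3\Lambda$ for some $\ell>4\beta+1$. Then some $k_0$ with $1\le k_0\le\lceil4\beta\rceil$ has $\|(\alpha\mathcal A)^{k_0}\|\le\frac12$. All earlier powers have norm at most $\sqrt\beta$. Consequently, for an absolute $c$,
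$$\tau_k\le\lambda^{-c}(1-\lambda^c)^k\qquad\text{for all }k\ge0.\tag{16}$$

*Step 3: the oracle.* To answer a query at $(\alpha A,B,C)$, run $(A,B,C)$ on the true plant from rest for $\ell$ steps. Add $\lambda x_t^\top Dx_t$ to the stage cost at time $t$. Weight the result by $\alpha^{2(t-1)}-\alpha^{2t}$ for $1\le t<\ell$, and by $\alpha^{2(\ell-1)}$ for $t=\ell$.

The weighted sum has mean $\sum_{k<\ell}\tau_k$. It is a nonnegative quadratic form in centred Gaussians, so its variance is at most twice its squared mean. By Chebyshev's inequality, the average of $\lceil72\Lambda^2/(\nu^2\delta')\rceil$ rollouts has relative error at most $\nu/(6\Lambda)$, except with probability $\delta'$.

By (16), we can choose $\ell=\lambda^{-O(1)}$ so that the mean either exceeds $3\Lambda$ or lies within $\nu/2$ of $J_\alpha$. The mean never exceeds $J_\alpha$, and $c_*^\alpha+2\Lambda\le3\Lambda$. The average therefore satisfies Assumption 2 in both cases.

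*Step 4: the schedule.* Start with $\alpha=1/(2M)$ and $\theta=0$. Then $J_\alpha(0)\le2M^3+1\le\Lambda$, so Theorem 2 applies. A successful run returns a network with $J_\alpha\le M+1$, for which (16) holds. Let
$$\alpha'=\min\{1,\ \alpha(1+\lambda^{c'})\}.$$
For a large absolute $c'$, inequality (16) gives
$$J_{\alpha'}-J_\alpha\le\sum_{k\ge0}\big((1+\lambda^{c'})^{2k}-1\big)\tau_k\le1.$$
The same network $(A,B,C)$, written as $(\alpha'A,B,C)$, is thus a valid starting point for the next run.

After $\lambda^{-O(1)}$ runs we reach $\alpha=1$. A final run returns the required controller, which is used without its two disconnected neurons and without state noise. Divide $\delta$ among the polynomially many runs and oracle calls. A union bound completes the proof. ∎
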